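# The Exact Order of the Number of Uniformly Sampled Basis Functions for Smoothing Spline ANOVA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample implementations of smoothing spline ANOVA, including the asympirical method of Sun, Zhong and Ma, keep only $q$ basis functions drawn uniformly from the $n$ available. We determine how small $q$ can be. We treat splines of order $m$, highest interaction order $D$, and a fixed number of predictors whose joint density on the unit cube is bounded above and below. Put $r=2m$ and $a=\max(D-1,1)$. For smoothness index $p\in[1,2]$ and $q\to\infty$ with $q\le n^{1/2}$, the optimally tuned worst-case risk, given the design and the basis, has the order of the full-basis risk plus $\{(\log q)^a/q\}^{pr}$. Hence, when $D\ge2$, a constant multiple of the effective dimension suffices, and no basis chosen without the responses can have smaller order. The extra logarithm in existing bounds for uniform sampling is needed for additive models, but it disappears once the model contains an interaction. The proof also shows that independent uniform points are order-optimal for $L_2$ recovery in Sobolev spaces of integer mixed smoothness, in every dimension $d\ge2$.

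## 1 Introduction

Suppose that we observe
$$y_i=\eta(x_i)+\epsilon_i,\qquad i=1,\ldots,n,$$
where $x_i\in[0,1]^d$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2>0$. A smoothing spline ANOVA model writes $\eta$ as a constant plus main effects and selected interactions. Let $D\ge1$ be the largest number of predictors in one term, so that $D=1$ is the additive model. The estimate minimises
$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda P_\theta(\eta),\tag{1.1}$$
where the weights $\theta$ balance the roughness of the terms. The exact minimiser uses $n$ basis functions. Keeping $q$ of them lowers the cost of a standard fit from $O(n^3)$ to $O(nq^2)$.

Sun et al. (2020) made the choice of $(\lambda,\theta)$ cheap by tuning on a small subsample and extrapolating. What remains expensive is the final fit, and its cost is set by $q$. They draw the basis uniformly, following Gu and Kim (2002) and Kim and Gu (2004), and use multiples of $n^{2/9}$ in their applications. Their convergence theorem carries the related condition $n\lambda^{2/r}\to\infty$.

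Several other selection schemes have been studied. Ma et al. (2015) use the responses. Meng et al. (2020) use space-filling points and reach $q=O\{n^{(1+\delta)/(pr+1)}\}$ for any $\delta>0$, provided that $d\le pr+1$. Meng et al. (2021) use a Hilbert curve. For uniform selection, the best bounds come from kernel ridge regression (Bach, 2013; El Alaoui and Mahoney, 2015; Rudi et al., 2015). They already reduce the exponent $2/9$ to $1/9$, but they require $q$ to exceed the effective dimension by a logarithmic factor. That factor comes from matrix concentration inequalities such as that of Rudelson (1999), and it is necessary for some kernels. Yang et al. (2017) avoid it with dense Gaussian sketches, which involve all $n$ basis functions.

The same logarithm occurs in the recovery of functions from noiseless values; see Krieg and Ullrich (2026) for a survey. Independent points attain the optimal error after logarithmic oversampling (Krieg and Ullrich, 2021). Dolbeault et al. (2023) removed the oversampling by extracting a special subset of the points, using the solution of the Kadison–Singer problem. For $L_2$ recovery in isotropic Hilbert Sobolev spaces, independent points do lose a logarithm, because they leave large holes (Krieg and Sonnleitner, 2024). We know of no earlier result that decides whether they lose it in tensor product spaces.

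We show that they do not, and we obtain matching upper and lower bounds on $q$ for every fixed ANOVA structure. For design densities bounded above and below, the empirical and population norms become equivalent at smoothing level $\lambda$ exactly when the number of points is large compared with
$$N(\lambda)=\lambda^{-1/r}\{\log(1/\lambda)\}^{a},\qquad a=\max(D-1,1).\tag{1.2}$$
For $D\ge2$ this is the effective dimension itself. In such models, leverage scores, space-filling designs and other rules that ignore the responses can therefore save at most a constant factor in the basis size needed for the worst-case rate.

## 2 Smoothing Spline ANOVA Models

### 2.1 Estimation

The model space is $\mathcal H=\mathcal N_P\oplus\mathcal H_P$. The unpenalized part $\mathcal N_P$ has finite dimension $M$. The penalized part is a sum of $S$ subspaces with inner products $(\cdot,\cdot)_\delta$ and kernels $R_\delta$, and
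$$P_\theta(g)=\sum_{\delta=1}^S\theta_\delta^{-1}(g,g)_\delta,\qquad R=\sum_{\delta=1}^S\theta_\delta R_\delta .$$
Only the ratios $\lambda/\theta_\delta$ matter, so we take $\theta\in(0,1]^S$. We write $P$ for the penalty with all weights equal to one.

Let $K$ be the matrix with entries $R(x_i,x_j)/n$. Let the columns of $Z$ be an orthonormal basis for the vectors orthogonal to the evaluations of $\mathcal N_P$, and put $\tilde K=Z^\top KZ$. The vector of fitted values is $Ay$, where (Wahba, 1990, Chapter 1)
$$I-A=\lambda Z(\tilde K+\lambda I)^{-1}Z^\top.\tag{2.1}$$

### 2.2 Roughness penalties

We use the usual tensor product splines of integer order $m\ge1$ (Gu, 2013, Chapter 2). We set $r=2m$ and display logarithms explicitly, instead of absorbing them into a smaller $r$. Let $f$ be the design density, let $V(g)=\int g^2f$, and let $\|g\|$ be the Lebesgue $L_2$ norm. When $f$ is bounded above and below, three standard facts hold (Wahba, 1990; Lin, 2000; Gu, 2013).

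**(F1)** $\mathcal H$ is a closed subspace of the $d$-fold tensor product of the Sobolev space $W_2^m[0,1]$. Its members are sums of functions of at most $D$ variables. The tensor product norm satisfies $\|g\|_{\rm mix}^2\asymp V(g)+P(g)$ on $\mathcal H$.

**(F2)** The decreasing eigenvalues of $V$ relative to $P$ on $\mathcal H_P$ satisfy
$$\mu_j\asymp\big[\{\log(j+1)\}^{D-1}/j\big]^r.$$
The effective dimension therefore has order $\lambda^{-1/r}\{\log(1/\lambda)\}^{D-1}$.

**(F3)** In an additive model, $R(z,\cdot)$ is a sum of univariate functions. Each is a polynomial of degree at most $2m$ on either side of the corresponding coordinate of $z$. The members of $\mathcal N_P$ are sums of univariate polynomials of degree less than $m$.

**Example 2.1.** The tensor product cubic spline on $[0,1]^2$ has $r=4$ and $D=2$, and its effective dimension has order $\lambda^{-1/4}\log(1/\lambda)$. Dropping the interaction lowers this to $\lambda^{-1/4}$. The quantity $N(\lambda)$ is the same for both models.

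## 3 Uniform Basis Selection

### 3.1 The risk

We identify a function with its vector of values at the design points when it is multiplied by a matrix, and write $|\cdot|$ for the Euclidean norm. As in Sun et al. (2020), accuracy is measured by the risk given the design,
$$\mathcal R(\lambda,\theta,\eta)=n^{-1}|(I-A)\eta|^2+n^{-1}\sigma^2\operatorname{tr}A^2 .\tag{3.1}$$
For $p\in[1,2]$, with $\tilde K$ computed at unit weights, define
$$\mathcal E_p=\{\eta\in\mathbb R^n:\ n^{-1/2}Z^\top\eta=\tilde K^{p/2}w\ \text{ for some } |w|\le1\}.$$
This is the finite-sample ellipsoid behind their smoothness assumption. In particular, $\mathcal E_1$ consists of the evaluations of the functions with $P(\eta)\le1$.

### 3.2 The selection algorithm

**Algorithm 3.1** (Kim and Gu, 2004).

1. Draw knots $z_1,\ldots,z_q$ uniformly without replacement from $x_1,\ldots,x_n$.
2. Minimise (1.1) over $\mathcal N_P\oplus\operatorname{span}\{R(z_j,\cdot):j\le q\}$.

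Let $A_q$ be the resulting smoothing matrix. Let $\mathcal R_q$ be (3.1) with $A_q$ in place of $A$, which is the risk given the design and the knots. The loss from reducing the basis will be expressed through
$$\tau_q=\{(\log q)^a/q\}^r .$$

## 4 Theoretical Analysis

We first compare the empirical and population norms, and then turn to the reduced basis. The proofs are in the supplementary material below. Every result uses the following condition.

**Assumption 1.** The model is fixed. The design points are independent, with a common density $f$ on $[0,1]^d$ that is bounded above and bounded away from zero.

The coordinates of a design point may be dependent. Positive constants $c$ and $C$ may depend on the model, the bounds on $f$, $p$ and $\sigma$.

For $q$ independent points $z_j$ from $f$, put $V_q(g)=q^{-1}\sum_j g(z_j)^2$ and
$$\Delta_q(\lambda)=\sup_{0\ne g\in\mathcal H}\frac{|V_q(g)-V(g)|}{V(g)+\lambda P(g)} .$$

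**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) For all $q\ge1$ and $0<\lambda\le1/2$, with probability at least $1-\lambda$,*
$$\Delta_q(\lambda)\le C\big[\{N(\lambda)/q\}^{1/2}+N(\lambda)/q\big].$$

*(ii) For every $H>0$ there is $c_H>0$ such that, if $\lambda\to0$ and $q\le HN(\lambda)$, then $\Delta_q(\lambda)\ge c_H$ with probability tending to one.*

*Hence, as $\lambda\to0$, $\Delta_q(\lambda)\to0$ in probability if and only if $q/N(\lambda)\to\infty$.*

The classical theory obtains this comparison from $q\lambda^{2/r}\to\infty$ (Gu, 2013, Chapter 9). Theorem 1 gives the exact condition.

The exponent $a$ has an informal explanation. A main effect can hide in an empty interval of length $\lambda^{1/r}$, and hitting every such interval takes about $\lambda^{-1/r}\log(1/\lambda)$ points. A two-way interaction can hide in an empty rectangle of area $\lambda^{1/r}$, which may have any of about $\log(1/\lambda)$ dyadic shapes. The shapes enlarge the effective dimension, but the same points serve all of them. The proof must also control every linear combination of functions of different shapes.

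**Corollary 1.** *Under Assumption 1, for large $q$ the following holds with probability at least $1-1/q$. For every $g\in\mathcal H$, an interpolant $\hat g\in\mathcal H$ of $g$ at $z_1,\ldots,z_q$ with smallest penalty satisfies $V(\hat g-g)\le C\tau_qP(g)$. If $D\ge2$, no method based on $q$ linear measurements has a worst-case error of smaller order over $\{P(g)\le1\}$.*

Take the full model, with $D=d\ge2$. The corollary says that independent uniform points recover the unit ball of the mixed Sobolev space with the optimal $L_2$ error $q^{-m}(\log q)^{m(d-1)}$. The bound of Krieg and Ullrich (2021) for independent points is larger by the factor $(\log q)^m$.

**Theorem 2.** *Under Assumption 1, for large $q$ and every $n\ge q$, the following holds with probability at least $1-1/q$. For all $\lambda>0$, $\theta\in(0,1]^S$ and $y,\eta\in\mathbb R^n$,*
$$|(A-A_q)y|\le \frac{C\tau_q}{\lambda}\,|(I-A)y|,\qquad 
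\mathcal R_q(\lambda,\theta,\eta)\le\Big(1+\frac{C\tau_q}{\lambda}\Big)^2\mathcal R(\lambda,\theta,\eta).$$

The bounds hold for all smoothing parameters at once. They therefore apply to the risk function evaluated at parameters from any selector, including the asympirical one. The next result shows that $\tau_q$ cannot be improved.

**Theorem 3.** *Suppose Assumption 1 holds, $p\in[1,2]$, the weights equal one, and $q\to\infty$ with $q\le n^{1/2}$. Put $\lambda_n=\{(\log n)^{D-1}/n\}^{r/(pr+1)}$. With probability tending to one,*
$$\inf_{\lambda>0}\sup_{\eta\in\mathcal E_p}\mathcal R\asymp\lambda_n^p,\qquad 
\inf_{\lambda>0}\sup_{\eta\in\mathcal E_p}\mathcal R_q\asymp\lambda_n^p+\tau_q^p .$$
*If $D\ge2$, then on the same event the worst-case risk over $\mathcal E_p$ is at least $c\tau_q^p$ for every estimator taking values in the span of $\mathcal N_P$ and $q$ functions chosen without the responses.*

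**Corollary 2.** *Under the conditions of Theorem 3, Algorithm 3.1 keeps the full-basis worst-case rate if and only if $\liminf q/q_n>0$, where*
$$q_n=n^{1/(pr+1)}(\log n)^{\,a-(D-1)/(pr+1)} .$$
*For $D\ge2$, this order is necessary for every choice of basis that does not use the responses.*

**Remark 1.** The worst case in Theorem 3 is taken after the knots are drawn. For $D=1$ the least favourable function lies in a large gap between knots, as in the known lower bounds for isotropic spaces. We do not claim that each fixed additive function needs the logarithm. The lower bounds do not cover selection rules that use the responses.

## 5 Examples

Table 1 lists the orders for cubic splines with $p=2$, the case behind the $n^{2/9}$ rule. The third column is the most that the logarithmic oversampling bounds of Section 1 can give.

*Table 1. Order of the number of uniformly selected basis functions.*

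| Model | Rule used by Sun et al. | Effective dimension times $\log n$ | Necessary and sufficient |
|---|---|---|---|
| Additive | $n^{2/9}$ | $n^{1/9}\log n$ | $n^{1/9}\log n$ |
| Two-way | $n^{2/9}$ | $n^{1/9}(\log n)^{17/9}$ | $n^{1/9}(\log n)^{8/9}$ |
| Three-way | $n^{2/9}$ | $n^{1/9}(\log n)^{25/9}$ | $n^{1/9}(\log n)^{16/9}$ |

A two-way model needs asymptotically fewer basis functions than an additive model to reach its own optimal rate. The two have the same $\tau_q$, and the two-way rate is slightly slower. These are statements about orders. We have not tracked constants or run numerical experiments, so the table does not prescribe $q$ for a given data set.

## Supplementary Material

The main step is a trace moment calculation in the tradition of Füredi and Komlós (1981). Bandeira and van Handel (2016) used moments of logarithmic order to remove a logarithmic factor for matrices with independent entries; here the entries are dependent. Sorting edges by scale and bounding sums through spanning trees is borrowed from power counting for Feynman integrals (Hepp, 1966).

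### S1 A counting lemma

Fix integers $t\ge v\ge1$ and $L\ge0$. A *walk* is a surjection $i:\{1,\ldots,t\}\to\{1,\ldots,v\}$. It defines a connected multigraph on $v$ vertices, in which edge $e$ runs from $i(e)$ to $i(e+1)$, with $i(t+1)=i(1)$. Loops count twice in degrees.

For an edge set $E$, let $\partial E$ be its set of vertices of odd degree. Call $E$ *even* if $\partial E=\emptyset$. Let $\operatorname{comp}(E)$ be its number of components, counting isolated vertices.

A colouring gives each edge a colour $s_e\in\{0,\ldots,L\}$. Write $E_s$, $E_{>s}$ and $E_{\le s}$ for the edges of colour equal to, above and at most $s$. The colouring is *admissible* if, for every $s$, some even edge set contains $E_s$ and no edge of smaller colour. Put
$$\kappa_s=v+1-\operatorname{comp}(E_{>s})-\operatorname{comp}(E_{\le s}).$$

**Lemma 1.** *For an absolute constant $C_0$, the sum of $2^{-(\kappa_0+\cdots+\kappa_L)}$ over all walks and their admissible colourings is at most $2^L(C_0t)^t$.*

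*Proof. Step 1: boundary sets.* Let $B_s$ be the union of the sets $\partial(E\cap E_{>s})$ over all even edge sets $E$. We claim three properties.

(a) $B_L=\emptyset$, and $B_{s-1}$ differs from $B_s$ only at endpoints of edges of $E_s$.

(b) $\partial E_s$ is contained in $B_s$ and meets every component of $E_{>s}$ in an even number of vertices.

(c) Let $B_s'$ consist of the vertices of $B_s$ whose component of $E_{>s}$ contains at least three vertices of $B_s$. Then $|B_s'|\le6\kappa_s$.

For (a), a vertex not touched by $E_s$ has the same degree in $E\cap E_{>s}$ as in $E\cap E_{>s-1}$. For (b), the even set $E$ supplied by admissibility satisfies $\partial E_s=\partial(E\cap E_{>s})$.

For (c), form a bipartite multigraph $\Gamma$. Its nodes are the components of $E_{>s}$ on one side and those of $E_{\le s}$ on the other. Each original vertex becomes an edge of $\Gamma$, joining the two components that contain it. Then $\Gamma$ is connected and has cycle rank $\kappa_s$; in particular $\kappa_s\ge0$.

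If $E$ is even, then $\partial(E\cap E_{>s})=\partial(E\cap E_{\le s})$. This set meets every component of either kind evenly, so it is an even subgraph of $\Gamma$. Hence $B_s$, viewed as a subgraph of $\Gamma$, has degree at least two at every node it touches. Its number of edges minus its number of nodes is at most $\kappa_s$, so $\sum(\deg-2)\le2\kappa_s$ over those nodes. Since $\deg\le3(\deg-2)$ when $\deg\ge3$, property (c) follows.

*Step 2: from walks to lists.* Fix the following data:

- the visit counts $\nu_j=|i^{-1}(j)|$, in at most $2^t$ ways;
- the sizes $t_s=|E_s|$, in at most $2^{t+L}$ ways;
- the sequence $(\kappa_s)$, in at most $\prod_s(2t_s+1)\le3^t$ ways, because $\kappa_L=0$ and $|\kappa_{s-1}-\kappa_s|\le t_s$.

Let $\mathcal T$ be the number of admissibly coloured walks with these data. Order the edges within each colour, in one of $\prod_st_s!$ ways. Then write down their ordered pairs of endpoints by decreasing colour. This produces a *list* of $2t$ vertices.

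Given the list, the walk, its colouring and the orderings are determined by the first edge of the walk and by a bijection from incoming to outgoing edges at each vertex. Each list therefore arises at most $t\prod_j\nu_j!$ times.

Give vertex $j$ the weight $\gamma_j=\nu_j^{1/2}$, so that $\sum_j\gamma_j^2=t$. Give a sequence of vertices the product of their weights. Vertex $j$ occurs $2\nu_j$ times in a list, so every list has weight $\prod_j\nu_j^{\nu_j}\ge\prod_j\nu_j!$. Consequently
$$\mathcal T\le\frac{t}{\prod_st_s!}\times(\text{total weight of the lists that arise}).\tag{S.1}$$

*Step 3: the total weight.* Build the list and the sets $B_s$ in the order $s=L,\ldots,0$. Keep only partial data that come from a coloured walk counted by $\mathcal T$. At stage $s$ we know $E_{>s}$ and $B_s$, and hence $B_s'$.

Partition the vertices outside $B_s'$ into classes. If a component of $E_{>s}$ contains exactly two vertices of $B_s$, those two form a class. Every other vertex outside $B_s'$ forms a class alone. By (b), each class occurs an even number of times among the $2t_s$ entries of colour $s$.

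Write $\gamma(X)=\sum_{j\in X}\gamma_j$, and attach independent random signs $\xi_X$ to the classes. The total weight of all sequences of length $2t_s$ with this parity property equals
$$\mathbb E\Big\{\sum_X\xi_X\gamma(X)+\gamma(B_s')\Big\}^{2t_s}.$$
We have $\sum_X\gamma(X)^2\le2t$, and (c) gives $\gamma(B_s')\le(6\kappa_st)^{1/2}$. By the inequalities of Khintchine and Minkowski, the total weight is at most
$$\big\{(4t_st)^{1/2}+(6\kappa_st)^{1/2}\big\}^{2t_s}\le\{12t(t_s+\kappa_s)\}^{t_s},$$
read as one when $t_s=0$. By (a), there are then at most $4^{t_s}$ choices of $B_{s-1}$.

Insert these bounds into (S.1), and use $x^k/k!\le2^x(\log2)^{-k}$ for $x\ge0$. This gives
$$\mathcal T\le t\prod_s\frac{\{48t(t_s+\kappa_s)\}^{t_s}}{t_s!}\le t\Big(\frac{96t}{\log2}\Big)^t2^{\sum_s\kappa_s}.$$
Multiplying by $2^{-\sum_s\kappa_s}$ and summing over the data of Step 2 proves the lemma. ∎

### S2 A moment bound for Walsh polynomials

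For an integer $k=\sum_{s\ge1}b_s2^{s-1}$ and a point $x=\sum_{s\ge1}b'_s2^{-s}$, both in binary notation, put $w_k(x)=(-1)^{\sum b_sb'_s}$. These functions form an orthonormal basis of $L_2[0,1]$. They satisfy $w_kw_{k'}=w_{k\oplus k'}$, where $\oplus$ here denotes digitwise addition modulo two.

Let $\ell(k)$ be the largest $s$ with $b_s=1$, and let $\ell(0)=0$. Exactly $2^s$ integers have $\ell(k)\le s$. For a vector $k=(k_1,\ldots,k_d)$, let $w_k$ be the tensor product. For $L\ge1$ define
$$Q_L=\Big\{k:\ \text{at most $D$ coordinates are nonzero},\ \sum_j\ell(k_j)\le L\Big\},\qquad \phi=(w_k)_{k\in Q_L},$$
$$\delta_L=\Big\|\frac1q\sum_{j=1}^q\phi(z_j)\phi(z_j)^\top-\int\phi\phi^\top f\Big\|_{\rm op},\qquad u_L=(2^LL^a/q)^{1/2}.$$

**Lemma 2.** *For all $L,q\ge1$, we have $(\mathbb E\,\delta_L^{2L})^{1/(2L)}\le C(u_L+u_L^2)$.*

*Proof.* Put $t=2L$ and $Y=\sum_j\xi_j\phi(z_j)\phi(z_j)^\top$, with independent random signs $\xi_j$. Symmetrization gives $\mathbb E\delta_L^t\le(2/q)^t\,\mathbb E\|Y\|_{\rm op}^t$.

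*Reduction to the uniform density.* Take an integer $C_f\ge2$ with $f\le C_f$. The uniform distribution is a mixture in which $f$ has weight $1/C_f$. Among $2C_fq$ uniform points, at least $q$ come from this component with probability at least $1/2$. Condition on the component labels and apply Jensen's inequality to the signs of the unwanted terms. This shows that $\mathbb E\|Y\|_{\rm op}^t$ is at most twice its value for $2C_fq$ uniform points. We may therefore assume $f=1$.

*A bound on fibres.* Let $\psi(k)=k_1\oplus\cdots\oplus k_d$. This map is additive, and $\ell\{\psi(k)\}\le L$ on $Q_L$. Suppose that $\psi(k)=h$ and $\ell(h)=s$. A coordinate of $k$ with largest level has level at least $s$, and it is determined by $h$ and the other coordinates. Those others have at most $D-1$ nonzero entries and total level at most $L-s$.

For $D=1$ this leaves one choice for them. For $D\ge2$, choose $D-1$ positions and the levels at the first $D-2$ of them; at most $2^{L-s}$ choices then remain. Hence
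$$\#\{k\in Q_L:\psi(k)=h\}\le W2^{-\ell(h)},\qquad W=C2^LL^{a-1}.\tag{S.2}$$

*Expansion of the trace.* We have $\|Y\|_{\rm op}^t\le\operatorname{tr}Y^t$. After averaging over the signs, only index sequences with at most $t/2$ distinct indices contribute. Such a sequence is a choice of $v$ indices together with a walk $i$. Its contribution is at most
$$F(i)=\mathbb E\prod_{e=1}^t\sum_{k\in Q_L}w_k(z_{i(e)})w_k(z_{i(e+1)}).$$
By orthogonality, $F(i)$ counts the *flows* with values in $Q_L$. These are the assignments $e\mapsto k(e)$ whose $\oplus$-sum over the edge ends at each vertex is zero. A flow is determined by its values off any spanning tree, as one sees by removing leaves successively.

Colour a flow by $s_e=\ell[\psi\{k(e)\}]$. This colouring is admissible. For $s\ge1$, the edges on which digit $s$ of $\psi\{k(e)\}$ equals one form the required even set. For $s=0$, the whole edge set does.

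Now fix the colouring. Let $T^+$ and $T^-$ be spanning trees built greedily, in decreasing and increasing order of colour respectively. The numbers of their edges with colour above $s$ are $v-\operatorname{comp}(E_{>s})$ and $\operatorname{comp}(E_{\le s})-1$. Summing over $s$ gives
$$\sum_{e\in T^+}s_e-\sum_{e\in T^-}s_e=\sum_s\kappa_s .$$
The flow $\psi\circ k$ has at most $\prod_{e\notin T^+}2^{s_e}$ possibilities. Given that flow, (S.2) leaves at most $\prod_{e\notin T^-}W2^{-s_e}$ possibilities for $k$. So at most $W^{t-v+1}2^{-\sum_s\kappa_s}$ flows have this colouring.

Lemma 1 and the bound $\binom qv\le e^t(q/t)^v$ now yield
$$\mathbb E\operatorname{tr}Y^t\le2^LW(eC_0)^t\sum_{v=1}^{t/2}q^v(Wt)^{t-v}\le t2^LW(eC_0)^t\{(qWt)^{1/2}+Wt\}^t .$$
Finally, $(t2^LW)^{1/t}\le C$ and $Wt/q\le Cu_L^2$. ∎

### S3 Proof of Theorem 1

*Decay of Walsh coefficients.* In one variable, let $\Pi_j$ be the projection onto the span of $\{w_k:\ell(k)=j\}$. For $j\ge1$ it is a difference of successive dyadic averaging operators. Poincaré's inequality gives $\|\Pi_jg\|\le2^{1-j}\|g'\|$.

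Let $(e_k)$ be an orthonormal basis of $L_2[0,1]$ that is also an orthogonal basis of $W_2^m$. Put $\rho_k=\|e_k\|^2+\|e_k^{(m)}\|^2\ge1$. For $i\ge0$, let $g$ lie in the span of those $e_k$ with $2^{ri}\le\rho_k<2^{r(i+1)}$. The interpolation inequality $\|g'\|\le C\|g\|^{1-1/m}\|g\|_{W_2^m}^{1/m}$ gives $\|g'\|\le C2^i\|g\|$. Thus, for all $j\ge0$,
$$2^{3(j-i)/4}\|\Pi_jg\|\le C2^{3(j-i)/4}\min(1,2^{i-j})\|g\|\le C2^{-|i-j|/4}\|g\|.$$
By Young's convolution inequality, any $g=\sum_k\hat g_ke_k$ satisfies
$$\sum_j2^{3j/2}\|\Pi_jg\|^2\le C\sum_k\rho_k^{3/(2r)}\hat g_k^2 .$$
Norms of Hilbert space operators multiply under tensor products. So the same inequality holds in $d$ variables, with $j_1+\cdots+j_d$ in the exponent and $\rho_k=\rho_{k_1}\cdots\rho_{k_d}$.

Let $L_0\ge1$ be the least integer with $2^{-rL_0}\le\lambda$. Take $g\in\mathcal H$ with $V(g)+\lambda P(g)=1$. Let $g_{L_0}$ be its projection onto the Walsh functions indexed by $Q_{L_0}$. For $L>L_0$, let $g_L$ be its projection onto those indexed by $Q_L\setminus Q_{L-1}$. By (F1), $g=\sum_{L\ge L_0}g_L$ and $\sum_k(1+\lambda\rho_k)\hat g_k^2\le C$. Since $(\lambda\rho_k)^{3/(2r)}\le1+\lambda\rho_k$, we obtain
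$$\|g_L\|\le C2^{-3(L-L_0)/4},\qquad L\ge L_0 .\tag{S.3}$$
In particular, the series converges almost everywhere. Point evaluations are continuous on the separable space $\mathcal H$, so it suffices to treat countably many $g$. We may therefore assume that the series converges to $g$ at every $z_j$.

*Part (i).* By Lemma 2 and Markov's inequality, $\delta_L\le C(u_L+u_L^2)$ for all $L\ge L_0$, outside an event of probability at most $\sum_{L\ge L_0}2^{-2rL}\le\lambda$.

Let $\nu$ be the empirical measure minus the design distribution. We claim that, for $L'\le L$,
$$\Big|\int g_Lg_{L'}\,d\nu\Big|\le Cu_L(1+u_{L'})\|g_L\|\,\|g_{L'}\|.$$
If $u_L\le1$, this follows from the bound on $\delta_L$. If $u_L>1$, apply the Cauchy–Schwarz inequality to the two measures separately. Then use $V_q(g_L)\le C(1+u_L)^2\|g_L\|^2$ and the same bound at $L'$.

By (S.3), $\sum_L\|g_L\|\le C$. Since $3/4>1/2$, also $\sum_Lu_L\|g_L\|\le Cu_{L_0}$. Summing over $L$ and $L'$ gives $|V_q(g)-V(g)|\le C(u_{L_0}+u_{L_0}^2)$. As $u_{L_0}^2\asymp N(\lambda)/q$, part (i) follows.

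*Part (ii).* We first show that, with probability tending to one as $q\to\infty$, some nonzero $g\in\mathcal H$ satisfies
$$g(z_1)=\cdots=g(z_q)=0,\qquad V(g)\ge c\tau_qP(g).\tag{S.4}$$
For $D\ge2$, choose $g$ in the span of the first $q+1$ eigenfunctions in (F2).

For $D=1$, suppose without loss of generality that the model contains the first predictor $x_{\langle1\rangle}$. The largest spacing of $q$ uniform points, divided by $(\log q)/q$, tends to one in probability. The marginal density is bounded. So, with probability tending to one, some interval $J=(x_0,x_0+h)\subset[0,1]$ with $h=c(\log q)/q$ contains no first coordinate of a $z_j$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ that equals $+1$ and $-1$ alternately on $2m+2$ disjoint intervals of equal length. Put
$$g(x)=h^{m-1/2}\chi\{(x_{\langle1\rangle}-x_0)/h\}.\tag{S.5}$$
Then $P(g)\le C$ and $V(g)\ge ch^{r}$, which gives (S.4).

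If $q\le HN(\lambda)$, add independent points until there are $q'=\lceil HN(\lambda)\rceil$. Apply (S.4) to the enlarged set. Then $V_q(g)=0$, and $\tau_{q'}/\lambda$ is bounded below by a positive constant depending on $H$. Hence $\Delta_q(\lambda)\ge V(g)/\{V(g)+\lambda P(g)\}\ge c_H$. ∎

### S4 Proofs of Corollary 1 and Theorem 2

Put $\lambda_0=C_1\tau_q$ with $C_1\ge1$. For large $q$ we have $N(\lambda_0)\le r^aC_1^{-1/r}q$. Fix $C_1$ large enough that Theorem 1(i) gives $\Delta_q(\lambda_0)\le1/2$, except with probability $\lambda_0\le1/(2q)$. On this event, every $g\in\mathcal H$ that vanishes at the $z_j$ satisfies
$$V(g)\le\lambda_0P(g).\tag{S.6}$$

For Corollary 1, apply (S.6) to $\hat g-g$, whose penalty is at most $4P(g)$. Conversely, any $q$ linear functionals annihilate some $g$ with $P(g)=1$ and $V(g)\ge\mu_{q+1}$. The functions $g$ and $-g$ give the same data, so any method has squared error at least $\mu_{q+1}$ at one of them. For $D\ge2$, $\mu_{q+1}\asymp\tau_q$. ∎

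For Theorem 2, note that the knots are themselves an independent sample from $f$. Write $V_n$ and $\Delta_n$ for the quantities computed from the full design. Since $n\ge q$, we also have $\Delta_n(\lambda_0)\le1/2$, except with probability $1/(2q)$. Together with (S.6), this gives
$$V_n(g)\le2\lambda_0P(g)\le2\lambda_0P_\theta(g)$$
for all $\theta$ and all $g$ vanishing at the knots.

Let $\Pi$ be the $P_\theta$-orthogonal projection of $\mathcal H_P$ onto the span of the $R(z_j,\cdot)$. Its kernel consists of the members of $\mathcal H_P$ that vanish at the knots. Let $K_q$ be the Gram matrix of the functions $n^{-1/2}\Pi R(x_i,\cdot)$. Then $K-K_q$ is positive semidefinite, and
$$\|K-K_q\|_{\rm op}=\sup\{V_n(g):g\in\mathcal H_P,\ \Pi g=0,\ P_\theta(g)\le1\}\le2\lambda_0 .$$
Formula (2.1) holds for $A_q$ with $\tilde K_q=Z^\top K_qZ$. Therefore
$$A-A_q=Z(\tilde K_q+\lambda I)^{-1}(\tilde K-\tilde K_q)Z^\top(I-A).$$
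This proves the first inequality, and with it $|(I-A_q)\eta|\le(1+2\lambda_0/\lambda)|(I-A)\eta|$. Also $0\preceq A_q\preceq A$, so $\operatorname{tr}A_q^2\le\operatorname{tr}A^2$. The risk bound follows. ∎

### S5 Proofs of Theorem 3 and Corollary 2

*Eigenvalues.* Put $\lambda_*=n^{-9r/10}$. By Theorem 1, $\Delta_n(\lambda_*)\le1/2$ with probability tending to one. The nonzero eigenvalues of $K$ are those of $V_n$ relative to $P$ on $\mathcal H_P$. By the minimax principle and interlacing, the decreasing eigenvalues $\zeta_j$ of $\tilde K$ satisfy
$$(\mu_{j+M}-\lambda_*)/2\le\zeta_j\le(3\mu_j+\lambda_*)/2 .$$
In particular, $\zeta_j\asymp\mu_j$ for $j\le n^{1/2}+1$.

*Upper bounds.* On $\mathcal E_p$, the squared bias of the full fit is at most $\max_j\lambda^2\zeta_j^p/(\zeta_j+\lambda)^2\le\lambda^p$. For $\lambda\ge\lambda_n$, (F2) gives
$$\operatorname{tr}A^2\le M+C\sum_j\min(1,\mu_j^2/\lambda_n^2)+Cn\lambda_*^2/\lambda_n^2\le C\lambda_n^{-1/r}(\log n)^{D-1}=Cn\lambda_n^p .$$
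Here $n\lambda_*^2/\lambda_n^2\to0$, because $\lambda_n\ge1/n$ and $r\ge2$. Thus $\mathcal R\le C\lambda^p$ on $\mathcal E_p$ for all $\lambda\ge\lambda_n$. Take $\lambda=\lambda_n$ for the full fit. For the reduced fit, take $\lambda=\max(\lambda_n,\tau_q)$ and apply Theorem 2.

*The lower bound $\lambda_n^p$.* Let $j=\lceil n\lambda_n^p\rceil$. For large $n$ we have $j\le n^{1/2}$ and $\zeta_j\asymp\lambda_n$. Take $\eta=n^{1/2}Zw$, with $w$ uniform on the sphere of squared radius $\zeta_j^p$ in the span of the first $j$ eigenvectors of $\tilde K$. Then $\eta\in\mathcal E_p$.

The $j$ coordinates of $w$ are uncorrelated, with variance $\alpha=\zeta_j^p/j$. Each is observed with noise of variance $\beta=\sigma^2/n$. Every linear smoother therefore has average risk at least
$$\frac{j\alpha\beta}{\alpha+\beta}\ge\tfrac12\min(\zeta_j^p,\sigma^2j/n)\ge c\lambda_n^p .$$
This applies to $A$ and $A_q$ at every $\lambda$.

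*The lower bound $\tau_q^p$.* Let $\mathcal S\subset\mathbb R^n$ be spanned by the evaluations of $\mathcal N_P$ and of $q$ further functions that do not depend on the responses. Put
$$\omega=\max\{u^\top Ku:|u|=1,\ u\perp\mathcal S\}.$$
A maximiser has the form $u=Zw$ with $|w|=1$. By Jensen's inequality, every estimator with values in $\mathcal S$ has worst-case risk at least
$$\sup_{\eta\in\mathcal E_p}n^{-1}(u^\top\eta)^2=w^\top\tilde K^pw\ge\omega^p .$$
It remains to show that $\omega\ge c\tau_q$. For $D\ge2$, the minimax principle gives $\omega\ge\zeta_{q+1}\ge c\tau_q$ for every such $\mathcal S$.

For $D=1$, let $\mathcal S$ come from Algorithm 3.1. Condition on the knots, and take $J$, $h$ and $g$ as in (S.5). Let $J_0\subset J$ be the union of the $2m+2$ chosen intervals, on which $g=\pm h^{m-1/2}$ alternately.

Let $\tilde g$ be any function in the reduced model. By (F3), with the other coordinates fixed, $\tilde g$ is a polynomial of degree at most $2m$ on $J$. It cannot change sign $2m+1$ times, so $g\tilde g\le0$ throughout one of the chosen intervals. By Assumption 1, the set
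$$U(\tilde g)=\{x:x_{\langle1\rangle}\in J_0,\ g(x)\tilde g(x)\le0\}$$
therefore has probability at least $c$, conditionally on $x_{\langle1\rangle}\in J$.

The functions $g\tilde g$ range over a linear space of dimension at most $q+M$. So the sets $U(\tilde g)$ form a class of Vapnik–Chervonenkis dimension at most $q+M$. For $n_1$ independent points, the expected largest difference between empirical and true probabilities over such a class is at most $C\{(q+M)/n_1\}^{1/2}$ (Vershynin, 2018, Section 8.3).

Apply this to the design points that are not knots and have first coordinate in $J$. With probability tending to one their number is $n_1\ge cnh$. Since $q\le n^{1/2}$, we have $n_1/q\ge c\log q\to\infty$. Hence, with probability tending to one, every $U(\tilde g)$ contains at least $cnh$ design points. At each of them $(g-\tilde g)^2\ge h^{2m-1}$, so
$$n^{-1}\operatorname{dist}(g,\mathcal S)^2\ge ch^r\ge c\tau_q .$$
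On the other hand, the reproducing property gives $n^{-1}(u^\top g)^2\le P(g)\,u^\top Ku$ for every $u\perp\mathcal S$. Since $P(g)\le C$, we conclude that $\omega\ge c\tau_q$. This proves Theorem 3. ∎

For Corollary 2, Theorem 3 shows that the rate is kept exactly when $\tau_q=O(\lambda_n)$. This means $q/(\log q)^a\ge c\lambda_n^{-1/r}$. Because $\log(1/\lambda_n)\asymp\log n$, it is equivalent to $q\ge c\lambda_n^{-1/r}(\log n)^a=cq_n$. The last assertion follows from the last assertion of Theorem 3. ∎
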